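# On Local Computation of Equilibria in Diagonally Dominant Stochastic Nash Games: Nearly Matching Fourth-Root Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-player stochastic Nash games with bounded strategy sets, bilinear coupling, and convex private costs such as expected recourse. The game is strictly diagonally dominant with ratio $a\in[1/2,1)$, and we write $H=1/(1-a)$. We ask how many queries, summed over all players, are needed to estimate one prescribed player's equilibrium strategy to accuracy $\epsilon$. A query returns a random rival, a projection, or a stochastic subgradient with bounded second moment.

(i) We give a scheme that uses $(H/\epsilon)^{O(H^{1/4}\ln H)}$ queries, regardless of the number of players, their degrees, and the dimension.

(ii) When the dimension is unrestricted, every randomized algorithm needs $\epsilon^{-\Omega(H^{1/4})}$ queries for small $\epsilon$. This holds even for deterministic quadratic games over polytopes in which each player has at most two rivals.

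Hence the optimal dimension-free exponent of $1/\epsilon$ is $(1-a)^{-1/4}$, up to a logarithmic factor. The same order of exponent is attained for nonlinear coupling, provided that degrees are bounded and the cross-Hessians are Lipschitz and can be evaluated.

## 1 Introduction

Best-response (BR) schemes converge when each player's own curvature outweighs the influence of its rivals [2, 3]. Lei, Shanbhag, Pang and Sen [1] carried this theory over to expectation-valued costs. Under diagonal dominance, their synchronous scheme reaches accuracy $\epsilon$ with $O(\epsilon^{-2-\delta})$ stochastic gradient steps per player, and this bound does not involve $N$. They also show that private two-stage recourse changes only the constants.

The total work, however, is proportional to $N$. A firm in a very large market may want only its own equilibrium decision, and a regulator may want only the decisions of a few sampled firms. We study whether these can be computed *locally*, with total work independent of $N$, and at what price.

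**Challenge and motivation.** Let $a<1$ be the dominance ratio and $H=1/(1-a)$. Three approaches are known.

- If best responses are affine, a coordinate of the equilibrium is an expectation over one random walk. The von Neumann–Ulam method [5, 6] then has cost proportional to $\epsilon^{-2}$. Constraints and recourse destroy this representation.
- Influence decays with distance, so one can solve the game on a ball around the player, as in [4]. The radius is of order $H\ln(1/\epsilon)$. With $\Delta$ rivals per player, the exponent of $1/\epsilon$ is of order $H\ln\Delta$.
- One can treat the BR iterates as nested expectations. Multilevel estimators are efficient at fixed depth [8, 9], and Beck, Jentzen, Kleinberg and Kruse [7] obtain cost polynomial in $1/\epsilon$ for contractive fixed-point equations. Their levels are successive fixed-point iterates. Order $H\ln(1/\epsilon)$ levels are used and each multiplies the cost, so the exponent is again at least of order $H$.

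We show that the correct order is $H^{1/4}$, up to a logarithm. To our knowledge, neither an exponent $o(H)$ nor a lower bound on the exponent that grows with $H$ has been published for these games.

**A pathwise approach.** We sample a random walk through the players and let the players on it solve a small regularized game among themselves. Multipliers correct for the rivals that the walk missed. The central estimate, Lemma 1(c), shows that this correction has condition number only $O(H^{1/4})$.

The decomposition into sample paths is in the spirit of progressive hedging [10]. The outer iteration is Tseng's splitting [11], and the variance reduction is the multilevel telescoping of [7, 12].

**Contributions.**

*(i) A local scheme.* For bilinear coupling and arbitrary convex private costs, we attain the exponent $O(H^{1/4}\ln H)$ on every directed network.

*(ii) A lower bound.* No algorithm with a dimension-free guarantee has exponent below $H^{1/4}/90$. Private constraints, which do not affect the exponent per player in [1], therefore make the exponent of local computation unbounded as $a\to1$.

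*(iii) Nonlinear coupling.* The upper bound on the exponent extends to smooth games of bounded degree with private recourse. The degree affects only the prefactor.

| Setting | Exponent of $1/\epsilon$ | Statement |
|---|---|---|
| Bilinear coupling, any degree | $O(H^{1/4}\ln H)$ | Theorem 1 |
| Quadratic costs, polytopes, two rivals, high dimension | at least $H^{1/4}/90$ | Theorem 2 |
| Lipschitz cross-Hessians, bounded degree | $O(H^{1/4}\ln H)$ | Theorem 3 |

*Table 1: Summary of contributions.*

**Organization.** Section 2 sets up the problem and proves the central estimate. Sections 3, 4 and 5 establish (i), (ii) and (iii). Section 6 lists what remains open.

**Notations.** On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm and $\operatorname{proj}_X$ is the projection onto $X$. Matrices carry the operator norm. The letters $c$ and $C$ denote absolute constants that may change from line to line. Since $H\ge2$, absolute constants can be absorbed into factors $H^c$.

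## 2 Problem Formulation and Preliminaries

### 2.1 Problem statement

Player $i\in\{1,\dots,N\}$ solves
$$
\min_{x_i\in X_i}\; g_i(x_i)+\tfrac12\|x_i\|^2-a\sum_{j}P_{ij}\,x_i^\top B_{ij}x_j .\tag{1}
$$
The private cost $g_i$ may be nonsmooth and expectation-valued. We set $g_i=+\infty$ outside $X_i$.

**Assumption 1.**

(a) Each $X_i$ is a nonempty compact convex subset of the unit ball of $\mathbb R^n$.

(b) Each $g_i$ is convex. At any $x\in X_i$ one can sample a random vector with mean in $\partial g_i(x)$ and second moment at most $M^2$.

(c) $a\in[1/2,1)$, the matrix $P$ is row-stochastic, $\|B_{ij}\|\le1$, and $B_{ii}=0$.

For bilinear coupling, (1) is a normal form for the strict diagonal dominance of [1, Assumption 5]. Indeed, suppose player $i$ has a $\zeta_i$-strongly convex private cost and coupling $\sum_{j\ne i}x_i^\top C_{ij}x_j$, with $\sum_{j\neq i}\|C_{ij}\|\le a\zeta_i$. Divide the cost by $\zeta_i$. For $C_{ij}\neq0$ take $P_{ij}=\|C_{ij}\|/(a\zeta_i)$ and $B_{ij}=-C_{ij}/\|C_{ij}\|$, and put the remaining mass on $P_{ii}$. Both applications studied in [1] have bilinear coupling.

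The BR map of (1) is an $a$-contraction in $\max_i\|x_i\|$. Hence there is a unique equilibrium $x^*$, characterized by
$$
0\in\partial g_i(x_i^*)+x_i^*-a\sum_jP_{ij}B_{ij}x_j^*\qquad\text{for all } i.\tag{2}
$$

A *query* names a player $i$ and requests one of the following:

- an index $j$ drawn from $P_{i\cdot}$, together with $B_{ij}$;
- a projection onto $X_i$;
- a stochastic subgradient of $g_i$.

Every query uses fresh randomness. Given a target player $o$, we seek $\hat x$ with $\mathbb E\|\hat x-x_o^*\|\le\epsilon$, using as few queries as possible in total.

### 2.2 Strategies along random walks

Let $T$ be the least integer with $2a^T\le(20H)^{-2}$, so that $T=O(H\ln H)$. Define the distribution
$$
\nu_j=\sum_{r\ge0}2^{-r-1}(P^{rT})_{oj}.
$$
It satisfies $\nu_o\ge1/2$, and $\sum_i\nu_i(P^{T})_{ij}\le2\nu_j$ for all $j$, where $P^T$ is the $T$th power of $P$. This distribution is used only in the analysis.

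Let $\omega=(i_0,\dots,i_T)$ be the Markov chain with transition matrix $P$ and initial law $\nu$. We write $\mathbf E$ for the average over $\omega$ and $\mathbf E_t$ for the average given $i_0,\dots,i_t$. The symbol $\mathbb E$ is reserved for the randomness of an algorithm.

Let $\mathcal H$ be the space of functions that assign $(u_0,\dots,u_{T-1})\in(\mathbb R^n)^T$ to each walk of positive probability, with inner product
$$
\langle u,v\rangle=\mathbf E\sum_{t<T}a^t\,u_t^\top v_t .
$$
Put $B_t=B_{i_ti_{t+1}}$, and define four linear operators on $\mathcal H$.

- The *shift* is $(Su)_t=aB_tu_{t+1}$ for $t<T-1$, with $(Su)_{T-1}=0$.
- The *difference* is $D=I-S$.
- The *restart* is $(Ru)_{T-1}=aB_{T-1}z(i_T)$, where $z(j)=\mathbf E[u_0\mid i_0=j]$. Its other components vanish.
- The *innovation* is $(\Pi u)_t=\mathbf E_{t+1}u_t-\mathbf E_tu_t$. This is an orthogonal projection.

The operators $S$, $D$ and their adjoints act on each walk separately. Only $R$ and $\Pi$ involve averaging. Let $\mathcal E(u)=2\langle u,Du\rangle$.

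**Lemma 1.** *For all $u\in\mathcal H$:*

*(a) $\|Su\|^2\le a\|u\|^2$ and $\|Ru\|\le\|u\|/(20H)$;*

*(b) $\|Du\|^2+\|u\|^2/H\le\mathcal E(u)\le4\|u\|^2$;*

*(c) $\|\Pi Su\|^2\le2\|u\|\,\|Du\|\le\sqrt H\,\mathcal E(u)$.*

*The first bound in (a) and both bounds in (b) also hold on each single walk.*

**Proof.** (a) We have $a^t\|aB_tu_{t+1}\|^2\le a\cdot a^{t+1}\|u_{t+1}\|^2$, which gives the first bound. The law of $i_T$ is at most $2\nu$, so Jensen's inequality gives $\|Ru\|^2\le2a^{T+1}\mathbf E\|u_0\|^2$. The choice of $T$ gives the second bound.

(b) Expanding $\|Su\|^2=\|u-Du\|^2$ gives $\mathcal E(u)=\|Du\|^2+\|u\|^2-\|Su\|^2$. Now use (a) for the lower bound and $\|D\|\le2$ for the upper bound.

(c) For $v\in\mathcal H$ write $\bar v_t=\mathbf E_tv_t$, so that $\|\bar v\|\le\|v\|$. Since $B_t$ is determined by $i_0,\dots,i_{t+1}$,
$$
\mathbf E_{t+1}(Su)_t=(S\bar u)_t,\qquad \mathbf E_t(Su)_t=\bar u_t-(\overline{Du})_t .
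$$
By Pythagoras' theorem and (a),
$$
\|\Pi Su\|^2=\|S\bar u\|^2-\|\bar u-\overline{Du}\|^2\le2\langle\bar u,\overline{Du}\rangle\le2\|u\|\,\|Du\| .
$$
Finally, $2\|u\|\|Du\|\le\sqrt H\,(\|u\|^2/H+\|Du\|^2)$, and (b) applies. $\square$

## 3 A Local Inexact Proximal Scheme

### 3.1 Description of algorithm

We work with pairs $q=(u,w)\in\mathcal H\times\mathcal H$, where $u$ holds strategies and $w$ holds multipliers. Define
$$
\begin{aligned}
\mathcal F(q)&=\big(\partial g(u)+Du,\;w\big),\\
\mathcal Aq&=\big(\Pi w-Ru,\;-\Pi(S+R)u\big),\\
\mathcal Wq&=\big((D+D^*)u,\;w\big),
\end{aligned}
$$
where $\partial g(u)_t=\partial g_{i_t}(u_t)$. By Lemma 1(b), the norm $\|q\|_{\mathcal W}^2=\langle q,\mathcal Wq\rangle=\mathcal E(u)+\|w\|^2$ satisfies
$$
\|q\|^2/H\le\|q\|_{\mathcal W}^2\le4\|q\|^2 .\tag{3}
$$
We shall solve $0\in\mathcal F(q)+\mathcal Aq$. Set
$$
\kappa=H^{1/4},\qquad \gamma=\frac1{6\kappa},\qquad \mathcal J=(\mathcal W+\gamma\mathcal F)^{-1}.
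$$
The operator $\mathcal F$ is maximal monotone. By (3), $\mathcal J$ is therefore single-valued, defined everywhere and $H$-Lipschitz.

**The game on a walk.** For $b=(b',b'')$, the point $(u,w)=\mathcal J(b)$ has $w=b''/(1+\gamma)$. Its first component solves, separately on each walk,
$$
b'\in\gamma\,\partial g(u)+Vu,\qquad V=D+D^*+\gamma D .\tag{4}
$$
This is the equilibrium condition of a $T$-player game in which player $t$ interacts only with players $t\pm1$. We solve it by projected stochastic approximation (SA) on $\prod_tX_{i_t}$:
$$
v^{s+1}=\operatorname{proj}\Big(v^s-\tfrac Hs\big(\gamma G^s+Vv^s-b'\big)\Big),\qquad s=1,\dots,\ell .
$$
Here $v^1=\operatorname{proj}(0)$, and $G^s$ collects stochastic subgradients at $v^s$. We write $\widehat{\mathcal J}_\ell(b)=(v^{\ell+1},\,b''/(1+\gamma))$.

**Sampling the averages.** Given a walk $\omega$, draw for each $t=0,\dots,T$ a walk $\omega^{(t)}$ that agrees with $\omega$ up to $i_t$ and then continues afresh. In particular, $\omega^{(T)}=\omega$. Make two replacements in $\mathcal A$:

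- replace $(\Pi v)_t(\omega)$ by $v_t(\omega^{(t+1)})-v_t(\omega^{(t)})$;
- wherever $z(j)$ is needed, use $u_0$ on a fresh walk started at $j$.

This gives an unbiased estimate of $(\mathcal Aq)(\omega)$ that reads $q$ on $O(T)$ walks. Let $\widehat{\mathcal A}_m$ denote the average of $m$ independent such estimates. Each occurrence of $\widehat{\mathcal A}$ or $\widehat{\mathcal J}$ below uses new draws, independently for every walk.

> **Algorithm 1 (local inexact proximal scheme).** Let $q^0=0$. For $k=0,\dots,K-1$, define:
>
> (1) $h^k=\sum_{l=1}^{k}\widehat{\mathcal A}_{m^{k-l+1}}(q^l-q^{l-1})$;
>
> (2) $y^k=\widehat{\mathcal J}_\ell(\mathcal Wq^k-\gamma h^k)$;
>
> (3) $q^{k+1}=y^k-\gamma\mathcal W^{-1}\widehat{\mathcal A}_m(y^k-q^k)$.
>
> Write $q^K=(u^K,w^K)$. Draw a walk $\omega$ from $o$ and return $\hat x=\operatorname{proj}_{X_o}u_0^K(\omega)$.

These formulas define random functions on all walks, but we never tabulate them. A value such as $q^k(\omega)$ or $y^k(\omega)$ is computed recursively when first requested, and then stored. This does not change the law of the output.

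### 3.2 Convergence analysis

Let $u_t^*=x^*_{i_t}$, $w^*=\Pi(S+R)u^*$, and $q^*=(u^*,w^*)$.

**Lemma 2.** *Under Assumption 1:*

*(a) $0\in\mathcal F(q^*)+\mathcal Aq^*$, and $\|q^*\|_{\mathcal W}\le3\sqrt H$;*

*(b) if $v\in\mathcal F(q)+\mathcal Aq$, then $\langle v,q-q^*\rangle\ge\frac18\|q-q^*\|_{\mathcal W}^2$;*

*(c) $\|\mathcal W^{-1}\mathcal Aq\|_{\mathcal W}\le3\kappa\|q\|_{\mathcal W}$ for all $q$.*

**Proof.** (a) For every $t<T$ we have $((S+R)u^*)_t=aB_tx^*_{i_{t+1}}$. Hence
$$
w_t^*=aB_tx^*_{i_{t+1}}-a\sum_jP_{i_tj}B_{i_tj}x_j^* .
$$
Since $\Pi w^*=w^*$, the first component of the inclusion is (2) for player $i_t$. The second is the definition of $w^*$. The norm bound follows from $\|u^*\|^2\le H$ and $\|w^*\|^2\le H$.

(b) Write $q-q^*=(u,w)$, $U=\mathcal E(u)^{1/2}$ and $W=\|w\|$. Lemma 1 gives
$$
\|Du\|\le U,\qquad \|Ru\|\le U/20,\qquad |\langle Ru,u\rangle|\le U^2/20 .
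$$
By the monotonicity of $\partial g$,
$$
\begin{aligned}
\langle v,q-q^*\rangle&\ge\tfrac12U^2+W^2+\langle\Pi w,Du-Ru\rangle-\langle Ru,u\rangle\\
&\ge0.45\,U^2+W^2-1.05\,UW .
\end{aligned}
$$
This is at least $\frac18(U^2+W^2)$, because $4(0.325)(0.875)>1.05^2$.

(c) Take any $q=(u,w)$ and $q'=(u',w')$, and define $U,W,U',W'$ from their components as in (b). Lemma 1(c) gives
$$
\|\Pi(S+R)u\|\le(\kappa+1)U,\qquad\|\Pi u'\|\le\|\Pi Su'\|+\|Du'\|\le(\kappa+1)U' .
$$
Therefore
$$
|\langle\mathcal Aq,q'\rangle|\le(\kappa+1)(WU'+UW')+UU'/20\le3\kappa\|q\|_{\mathcal W}\|q'\|_{\mathcal W}.\qquad\square
$$

The lifted problem thus has condition number $O(H^{1/4})$. The next lemma is the usual estimate for Tseng's step.

**Lemma 3.** *Let $y=\mathcal J(\mathcal Wq-\gamma\mathcal Aq)$ and $q^+=y-\gamma\mathcal W^{-1}\mathcal A(y-q)$. Then*
$$
\|q^+-q^*\|_{\mathcal W}\le(1-\gamma/16)\|q-q^*\|_{\mathcal W},\qquad\|y-q\|_{\mathcal W}\le2\|q-q^*\|_{\mathcal W}.
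$$

**Proof.** All norms in this proof are $\mathcal W$-norms. By construction, $\mathcal W(q-q^+)\in\gamma(\mathcal F(y)+\mathcal Ay)$. Lemma 2(c) gives $\|q^+-y\|\le\frac12\|y-q\|$. Using Lemma 2(b),
$$
\begin{aligned}
\|q^+-q^*\|^2&=\|q-q^*\|^2-\|q-y\|^2+\|q^+-y\|^2-2\langle\mathcal W(q-q^+),y-q^*\rangle\\
&\le\|q-q^*\|^2-\tfrac34\|q-y\|^2-\tfrac\gamma4\|y-q^*\|^2 .
\end{aligned}
$$
The left side is nonnegative, which proves the second claim. Since $\|q-q^*\|^2\le2\|q-y\|^2+2\|y-q^*\|^2$, the right side is at most $(1-\gamma/8)\|q-q^*\|^2$. This proves the first claim. $\square$

**Lemma 4.** *For fixed $q$ and $b$:*

*(a) $\|\mathcal Aq\|\le3\|q\|$ and $\mathbb E\|\widehat{\mathcal A}_mq-\mathcal Aq\|^2\le9\|q\|^2/m$;*

*(b) $\mathbb E\|\widehat{\mathcal J}_\ell(b)-\mathcal J(b)\|^2\le3H^2(HM^2+25H+\|b\|^2)/\ell$.*

**Proof.** (a) Each $\omega^{(t)}$ has the same law as $\omega$. The sampled version of $\Pi$ therefore multiplies mean-square norms by at most $4$. The proof of Lemma 1(a) also applies, in mean square, to the sampled restart $\widehat R$. Since $Su$ and $\widehat Ru$ occupy different components, $\mathbb E\|(S+\widehat R)u\|^2\le\|u\|^2$. Thus
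$$
\mathbb E\|\widehat{\mathcal A}_1q\|^2\le(2\|w\|+\|u\|)^2+4\|u\|^2\le9\|q\|^2 .
$$
Both claims follow from unbiasedness and independence.

(b) Fix a walk and use its norm $\|v\|_\omega^2=\sum_ta^t\|v_t\|^2$. By Lemma 1, $V$ is $1/H$-strongly monotone and has norm at most $5$. The search direction has second moment at most $\Gamma^2=3(HM^2+25H+\|b'\|_\omega^2)$.

Let $d_s$ be the mean squared distance from $v^s$ to the solution of (4). Nonexpansiveness of the projection gives
$$
d_{s+1}\le(1-2/s)d_s+H^2\Gamma^2/s^2 .
$$
By induction, $d_{s+1}\le H^2\Gamma^2/s$. Now average over the walk. $\square$

### 3.3 Rate of convergence

**Proposition 1 (Geometric rate).** *Let $\lambda=1-\gamma/32$. There is an integer $m\le H^c$ such that, with $\ell=\lceil m(1+M)^2\lambda^{-2K}\rceil$, Algorithm 1 satisfies*
$$
e_k:=\big(\mathbb E\|q^k-q^*\|_{\mathcal W}^2\big)^{1/2}\le3\sqrt H\,\lambda^k,\qquad0\le k\le K .
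$$

**Proof.** Write $[\![\,\cdot\,]\!]=(\mathbb E\|\cdot\|^2)^{1/2}$ and let $m\ge4$. The constants below do not depend on $m$, $\ell$ or $k$. The case $k=0$ is Lemma 2(a). Suppose the claim holds up to $k<K$.

Given $q^0,\dots,q^k$, the summands of $h^k$ are independent and their means add up to $\mathcal Aq^k$. By Lemma 4(a) and (3),
$$
[\![h^k-\mathcal Aq^k]\!]^2\le\sum_{l=1}^k\frac{9H(e_l+e_{l-1})^2}{m^{k-l+1}}\le H^c\lambda^{2k}\sum_{r\ge1}(m\lambda^2)^{-r}\le\frac{H^c\lambda^{2k}}m .
$$
In particular, $[\![\mathcal Wq^k-\gamma h^k]\!]\le H^c$.

Let $y$ and $q^+$ be the exact step of Lemma 3 from $q^k$, and put
$$
\delta_k=\frac{\lambda^k}{\sqrt m}+\frac{1+M}{\sqrt\ell}.
$$
Since $\mathcal J$ is $H$-Lipschitz, Lemma 4(b) gives $[\![y^k-y]\!]\le H^c\delta_k$. Lemma 3 then gives $[\![y^k-q^k]\!]\le H^c(\lambda^k+\delta_k)$. Next,
$$
q^{k+1}-q^+=(I-\gamma\mathcal W^{-1}\mathcal A)(y^k-y)-\gamma\mathcal W^{-1}(\widehat{\mathcal A}_m-\mathcal A)(y^k-q^k).
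$$
By Lemma 4(a) and (3), the root mean square of $\|q^{k+1}-q^+\|_{\mathcal W}$ is at most $H^{c_0}\delta_k$, for an absolute constant $c_0$.

The choice of $\ell$ gives $\delta_k\le2\lambda^k/\sqrt m$. Take $m=\lceil(64H^{c_0}/\gamma)^2\rceil$. Then Lemma 3 yields
$$
e_{k+1}\le(1-\gamma/16)e_k+(\gamma/32)\lambda^k\le3\sqrt H\,\lambda^{k+1}.\qquad\square
$$

### 3.4 Overall complexity analysis

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon\in(0,1]$. Run Algorithm 1 with $m,\ell$ as in Proposition 1 and with the least $K$ such that $\lambda^K\le\epsilon/(5H)$. Then $\mathbb E\|\hat x-x_o^*\|^2\le\epsilon^2$, and the number of queries is always at most*
$$
(1+M)^2\,(H/\epsilon)^{\,CH^{1/4}\ln H},
$$
*where $C$ is an absolute constant.*

**Proof.** By $\nu_o\ge1/2$, (3) and Proposition 1,
$$
\mathbb E\|\hat x-x_o^*\|^2\le2\,\mathbb E\|u^K-u^*\|^2\le2He_K^2\le18H^2\lambda^{2K}\le\epsilon^2 .
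$$

Let $n_k$ be $\ell$ plus the largest number of queries needed to evaluate $q^k$ on one given walk. Thus $n_0=\ell$. The operators $\mathcal W$ and $\mathcal W^{-1}$ act on each walk separately and need no further queries.

- One value of $y^k$ needs one value of $q^k$ and $O(T\ell)$ queries for SA. For each $1\le l\le k$, it also needs $O(Tm^{k-l+1})$ new walks and the values of $q^l$ and $q^{l-1}$ on them.
- One value of $q^{k+1}$ needs $y^k$ and $q^k$ on $O(Tm)$ walks.

Since $T,m\le H^c$, there is $Z\le H^c$ with
$$
n_{k+1}\le\sum_{l=0}^kZ^{k-l+1}n_l .
$$
By induction, $n_k\le(2Z)^k\ell$. The total cost is at most $T+n_K$. The claim follows from
$$
K\le1+192H^{1/4}\ln(5H/\epsilon),\qquad\ell\le H^c(1+M)^2/\epsilon^2.\qquad\square
$$

## 4 A Lower Bound

Our hard games have $g_i=0$ on $X_i$ and $B_{ij}=I$ for $j\ne i$, so each best response is a projection of $a\sum_{j\neq i}P_{ij}x_j$. We hide one bit in the leaves of a tree so that few leaves reveal nothing about it. We then arrange for the equilibrium to recover that bit with little loss of amplitude.

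Hiding information on a tree by secret sharing is an idea from reconstruction problems [13]. Lemma 7 combines a rotation between orthogonal subspaces, similar to Alexander's [14], with the fact that many small projections lose little norm, familiar from the quantum Zeno effect [15].

### 4.1 Hiding a bit

Fix integers $L\ge3$ and $K\ge0$, and take a complete binary tree of depth $KL$. A node at depth $kL+t$, with $0\le t<L$, has *phase* $t$. Its *label* is a pair $(I,s)$, where $s\in\mathbb F_2^{L^k}$ is a secret and $I$ is a list of $t$ strings of the same length as $s$.

The root has label $(\varnothing,s_0)$, where $s_0$ is a uniform bit. An internal node with label $(I,s)$ draws a fresh uniform string $r_+$ and sets $r_-=r_++s$. Its two children, called $+$ and $-$, receive the labels
$$
\big((I,r_\pm),\,s\big)\quad\text{if }t<L-1,\qquad\qquad\big(\varnothing,\,(I,r_\pm)\big)\quad\text{if }t=L-1 .
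$$
Thus, every $L$ levels, the old secret is dropped and the list of shares becomes the new secret.

**Lemma 5.** *The joint law of the labels of any fewer than $2^K$ leaves does not depend on $s_0$.*

**Proof.** We show by induction on $k$ that, below a node of height $kL$, the joint law of fewer than $2^k$ leaves does not depend on that node's label. The case $k=0$ concerns the empty set.

For $k\ge1$, consider the descendants $L$ levels down. Given their labels, their subtrees are independent. At most one of these subtrees contains $2^{k-1}$ or more of the chosen leaves. By induction, the laws in the other subtrees do not depend on those labels. The secret at the top of the exceptional subtree consists of one share from each of $L$ independent splittings. It is therefore uniform, whatever the original secret was. $\square$

### 4.2 Recovering the bit by best responses

Let $\delta=\pi/(2L)$. Symbols $e_\bullet$ with distinct subscripts denote orthonormal vectors. Put
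$$
\phi_\alpha(r)=\sin\alpha\;e_*+\cos\alpha\;e_r .
$$
Each node $v$ is assigned a unit vector $y_v$. The root has $y=e_{s_0}$. For an internal node of phase $t$, put $\vartheta=t\delta$ and give its children the vectors
$$
\begin{aligned}
y_+&=e_I\otimes\phi_{\vartheta-\delta}(r_+)\otimes\phi_{\vartheta+\delta}(r_-),\\
y_-&=e_I\otimes\phi_{\vartheta+\delta}(r_+)\otimes\phi_{\vartheta-\delta}(r_-).
\end{aligned}
$$
Vectors at different depths are placed in mutually orthogonal subspaces.

Each $y_v$ is a function of the label of $v$. For $t<L-1$, the child's label determines both shares. For $t=L-1$, the sibling's share does not appear, because $\phi_{\pi/2}\equiv e_*$.

**Lemma 6.** *Let $v$ be an internal node, let $m_v=(y_++y_-)/2$, and let $\sigma=\sqrt{\cos2\delta}$. Regard $m_v$ and $y_v$ as functions of $p=(I,r_+,r_-)$. Then $\|m_v(p)\|$ does not depend on $p$, and for all $p,p'$,*
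$$
\sigma\|y_v(p)-y_v(p')\|\le\|m_v(p)-m_v(p')\| .
$$

**Proof.** We have $\langle y_+,y_-\rangle=\cos^22\delta$. Hence $\|m_v\|^2=(1+\cos^22\delta)/2\ge\sigma^2$. If $p$ and $p'$ give $v$ the same label, the inequality is trivial. Two cases remain.

*Case $I\ne I'$.* The two values of $m_v$ are orthogonal, so their squared distance is at least $2\sigma^2$. Any two values of $y_v$ have nonnegative inner product, so their squared distance is at most $2$.

*Case $I=I'$ and $s\ne s'$.* We first show that $\|y_v(p)-y_v(p')\|^2\le2\cos^2\vartheta$. For $t=0$, this is the bound just used. For $t\ge1$, the two values of $y_v$ differ only in the factor carrying the sibling's share. That factor has angle $(t-1)\delta+\delta=\vartheta$, so the inner product is $\sin^2\vartheta$.

On the other hand, $m_v$ is the tensor product of $e_I$ with
$$
\sin(\vartheta-\delta)\sin(\vartheta+\delta)\,e_*\!\otimes e_*+\sin\vartheta\cos\vartheta\,(e_{r_+}\!\otimes e_*+e_*\!\otimes e_{r_-})+(\cos^2\vartheta-\sin^2\delta)\,e_{r_+}\!\otimes e_{r_-}.
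$$
At least one of the two shares differs between $p$ and $p'$. Therefore
$$
\tfrac12\|m_v(p)-m_v(p')\|^2\ge\sin^2\vartheta\cos^2\vartheta+(\cos^2\vartheta-\sin^2\delta)^2\ge\sigma^2\cos^2\vartheta.\qquad\square
$$

The next lemma realizes the map $m_v\mapsto\sigma y_v$, up to a scalar factor, by a chain of best responses.

**Lemma 7.** *Let $\{b(p)\}$ and $\{d(p)\}$ be finite families in orthogonal subspaces, each of constant norm. Suppose $\|d(p)-d(p')\|\le\|b(p)-b(p')\|$ for all $p,p'$. For an integer $Q\ge2$, set $\varphi=\pi/(2Q)$, $\beta=a\cos\varphi$, and*
$$
z_r(p)=\beta^r\big(\cos(r\varphi)\,b(p)+\sin(r\varphi)\,d(p)\big),\qquad Z_r=\operatorname{conv}\{z_r(p)\}_p .
$$
*Then $\operatorname{proj}_{Z_r}(a\,z_{r-1}(p))=z_r(p)$ for $r=1,\dots,Q$.*

**Proof.** The addition formulas give
$$
az_{r-1}(p)-z_r(p)=a\beta^{r-1}\sin\varphi\,\big(\sin(r\varphi)\,b(p)-\cos(r\varphi)\,d(p)\big).
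$$
Because each family has constant norm, the inner product of this vector with $z_r(p)-z_r(p')$ equals
$$
\tfrac12a\beta^{2r-1}\sin\varphi\,\sin(r\varphi)\cos(r\varphi)\,\big(\|b(p)-b(p')\|^2-\|d(p)-d(p')\|^2\big)\ge0 .
$$
This is the optimality condition for the projection. $\square$

### 4.3 Complexity bound

**Theorem 2.** *Let $a\in[1/2,1)$ and $\epsilon\in(0,1/4]$. Suppose a randomized algorithm achieves $\mathbb E\|\hat x-x_o^*\|\le\epsilon$ on every game satisfying Assumption 1, in every dimension. Then on some such game its expected number of queries is at least*
$$
\tfrac14\,(4\epsilon)^{-H^{1/4}/90}.
$$
*The game can be taken to have polytopes as strategy sets, no private costs, $B_{ij}=I$ for $j\ne i$, and at most two rivals per player. The bound holds even if one query reveals all the data of the queried player.*

**Proof.** Let $L=\lceil2H^{1/4}\rceil$, so that $3\le L\le3H^{1/4}$. Let $Q=L^2$ and $\tau=\sigma\beta^Q$.

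*The game.* Each leaf $v$ is a single player with strategy set $\{y_v\}$ and no rivals. Each internal node $v$ of height $h$ is a chain of $Q$ players. The first player of the chain gives weight $1/2$ to the last player of each child. Every later player gives weight $1$ to its predecessor. The strategy sets are the polytopes $Z_1,\dots,Z_Q$ of Lemma 7 for
$$
b=\tau^{h-1}m_v,\qquad d=\tau^{h-1}\sigma y_v,
$$
with $p$ ranging over all triples $(I,r_+,r_-)$. Lemma 6 supplies the hypotheses of Lemma 7. All strategy sets lie in the unit ball, and only those of the leaves depend on the random labels.

By Lemma 7 and induction on $h$, the last player of $v$ plays $\tau^hy_v$ in equilibrium. Let $o$ be the last player of the root. Then $x_o^*=\tau^{KL}e_{s_0}$.

*The amplitude.* We have $\ln(1/a)\le2/H$, and $\ln(1/\cos x)\le x^2$ for $0\le x\le\pi/3$. Hence
$$
L\ln(1/\tau)\le L\Big(\frac{\pi^2}{2L^2}+\frac{2Q}H+\frac{\pi^2}{4Q}\Big)=\frac{3\pi^2}{4L}+\frac{2L^3}H\le60H^{-1/4}.
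$$
Choosing $K=\lfloor\frac1{60}H^{1/4}\ln\frac1{4\epsilon}\rfloor$ gives $\tau^{KL}\ge4\epsilon$.

*The information.* Suppose the expected number of queries is at most $2^{K-1}$ on each of these games. Call a run *short* if it touches fewer than $2^K$ leaves. By Markov's inequality, a run is short with probability at least $1/2$.

Fix the algorithm's coins and the randomness of the rival draws. The probability of any given short transcript is then determined by the joint law of the leaves it touches. By Lemma 5, this probability is the same for $s_0=0$ and $s_0=1$. So, conditionally on a short run, $s_0$ is uniform and independent of $\hat x$.

The two possible values of $x_o^*$ are at distance $\sqrt2\,\tau^{KL}$. The error averaged over the labels is therefore at least
$$
\tfrac12\cdot\tfrac{\sqrt2}2\,\tau^{KL}\ge\sqrt2\,\epsilon,
$$
a contradiction. Finally, $2^{K-1}\ge\frac14(4\epsilon)^{-H^{1/4}/90}$, because $(\ln2)/60>1/90$. $\square$

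**Corollary 1.** *For fixed $M$, let $p^*(a)$ be the infimum of those $p$ for which $O(\epsilon^{-p})$ expected queries suffice, uniformly over all games satisfying Assumption 1. Then*
$$
\tfrac1{90}(1-a)^{-1/4}\;\le\;p^*(a)\;\le\;C\,(1-a)^{-1/4}\ln\frac1{1-a}.
$$

**Remark 1.** The lower bound also holds for weighted potential games, with at most three rivals per player. In the tree of players, give each link at depth $d$ the symmetric weight $\Theta^d$, and let $P$ be the row-normalized weight matrix. Multiplying each cost by the player's weighted degree gives an exact potential game. Rows of non-leaf players change by at most $2/\Theta$ in $\ell_1$, and leaves have only one strategy. Each equilibrium strategy therefore moves by at most $2H/\Theta$. For large $\Theta$, the gap between $\sqrt2\,\epsilon$ and $\epsilon$ absorbs this change.

## 5 Nonlinear Coupling with Private Recourse

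We now let player $i$ minimize $f_i(x_i,x_{-i})+g_i(x_i)$ over $X_i$, as in [1, Section 6]. The function $f_i$ need not split into pairwise terms.

**Assumption 2.** Assumption 1(a) holds, each $g_i$ is convex, and $a\in[1/2,1)$. In addition:

(a) $f_i$ is twice continuously differentiable and depends on $x_i$ and on at most $\Delta$ rivals.

(b) On $\prod_jX_j$ we have $\nabla^2_{ii}f_i\succeq I$ and $\|\nabla^2_{ij}f_i\|\le\zeta_{ij}$ for $j\ne i$, where $\sum_{j\ne i}\zeta_{ij}\le a$.

(c) The cross-Hessian $\nabla^2_{i,-i}f_i$ is $\Lambda$-Lipschitz.

(d) A query to player $i$ returns one of the following: its rivals with the numbers $\zeta_{ij}$; its cross-Hessian at a given point; a projection onto $X_i$; or a stochastic subgradient of $f_i+g_i$ in $x_i$, with second moment at most $M^2$.

**Theorem 3.** *Under Assumption 2, for $\epsilon\in(0,1/2]$, any $x_o^*$ can be estimated with root mean square error at most $\epsilon$ using at most*
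$$
A\,\epsilon^{-CH^{1/4}\ln H}
$$
*queries. Here $C$ is an absolute constant and $A$ depends only on $a,M,\Delta,\Lambda$.*

**Proof.** We use Newton steps of the kind introduced by Josephy [16], and solve each of them by Theorem 1. Let $p=CH^{1/4}\ln H$ be the exponent of that theorem. An *$\eta$-estimator* is a procedure that, for any player $j$, returns a point of $X_j$ with root mean square error at most $\eta$.

*Linearization.* Suppose an $\eta$-estimator is given, with $\eta\le1$. Run it once per player, on demand, to define a random profile $\bar x$. Consider the game with costs
$$
f_i(x_i,\bar x_{-i})+g_i(x_i)+\sum_{j\ne i}x_i^\top\nabla^2_{ij}f_i(\bar x)(x_j-\bar x_j).
$$
It has the form (1), with $P_{ij}=\zeta_{ij}/a$ for $j\ne i$ and subgradient bound $M+2$. One of its queries needs $O(1)$ original queries and at most $\Delta+1$ coordinates of $\bar x$.

Let $\tilde x$ be its equilibrium. By Taylor's formula, the gradients of player $i$'s smooth costs in the two games differ at $x^*$ by at most
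$$
\rho_i=\Lambda\sum_j\|\bar x_j-x_j^*\|^2,
$$
where $j$ runs over $i$ and its rivals. Strong convexity gives
$$
\|\tilde x_i-x_i^*\|\le\rho_i+\sum_{j\ne i}\zeta_{ij}\|\tilde x_j-x_j^*\| .
$$
Taking expectations and then the maximum over $i$, we obtain $\mathbb E\|\tilde x_i-x_i^*\|\le H\Lambda(\Delta+1)\eta^2$. Now apply Theorem 1 to the linearized game with accuracy $\eta^2$. The result estimates $x_i^*$ with mean error at most
$$
\eta'=\big(1+H\Lambda(\Delta+1)\big)\eta^2 .
$$

*From mean error to mean square error.* We use the selection rule of Nemirovski and Yudin [17]. Repeat the whole construction five times independently. Return the output that is the center of the smallest ball containing three of the five outputs. If three outputs are within $s$ of $x_i^*$, the selected one is within $3s$. By Markov's inequality, this condition fails with probability at most $10(\eta'/s)^3$. Integrating the tail gives root mean square error at most $14\eta'$.

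We have thus turned an $\eta$-estimator into an $A_1\eta^2$-estimator, multiplying the cost by at most $A_2\eta^{-2p}$. The constants $A_1,A_2\ge1$ depend only on $a,M,\Delta,\Lambda$.

*Iteration.* Let $\eta_k=2^{-2^k}/A_1$, so that $\eta_{k+1}=A_1\eta_k^2$. To obtain an $\eta_0$-estimator, run synchronous inexact BR as in [1], solving each response by SA to root mean square accuracy $\eta_0/(2H)$. After $r$ rounds the error is at most $2a^r+\eta_0/2$, and only players within $r$ links of the target are involved. The cost of this estimator therefore depends only on $a,M,\Delta,\Lambda$.

Stop at the first $k$ with $2^{-2^k}\le\epsilon$. Then $2^k\le2\log_2(1/\epsilon)$, and the cost has been multiplied by at most
$$
\prod_{l<k}A_2\eta_l^{-2p}\le(A_2A_1^{2p})^k\,\epsilon^{-4p}.
$$
The first factor is bounded by a fixed power of $2\log_2(1/\epsilon)$. The total cost is therefore at most $A\epsilon^{-5p}$. $\square$

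The games of Theorem 2 satisfy Assumption 2 with $\Delta=2$, $\Lambda=0$ and $M=2$. So for $\Delta\ge2$ and $M\ge2$, the exponent in Theorem 3 is also optimal among dimension-free bounds, up to a factor $O(\ln H)$.

## 6 Concluding Remarks

For the diagonally dominant games considered here, one player's equilibrium strategy can be estimated with total work independent of the number of players. The best dimension-free exponent of $1/\epsilon$ is $(1-a)^{-1/4}$, up to a logarithmic factor. Our constants are large and have not been optimized, so these are complexity results and we make no claim about practical performance.

Three questions remain open.

- Can the factor $\ln H$ between the two bounds be removed?
- The dimension in Theorem 2 grows very quickly with $H$ and $1/\epsilon$. How large must it be for the fourth root to appear?
- Remark 1 concerns a worst-case player. Is a typical player of an undirected network easier?
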